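# The Leakage Threshold: Limits of Differential Spectral Clustering with Multiple Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a group of features that forms a cluster in one dataset, and in none of $M$ others, is a basic task in comparative data analysis. DiSC approaches it by projecting out the leading eigenvectors of the $M$ reference graphs, so it only considers vectors that have no overlap with them. We determine how much overlap can be tolerated in the worst case over regular weighted graphs. Call the sum of the squared projections of a unit vector onto the $M$ leading eigenspaces its *leakage*. For leakage below $1$ we prove a differential Cheeger inequality with no loss in $M$, and examples show that both of its rates are optimal. Above $1$, for every fixed $M\ge2$, no polynomial-time algorithm can find a differential group, even when an almost perfect cluster is planted. This lower bound assumes the Small-Set Expansion Hypothesis and $\mathrm{NP}\ne\mathrm{RP}$. Under the same assumptions, the graph cut problem behind DiSC admits a Cheeger-type approximation when the planted conductance in the references exceeds $1-1/M$, and admits none when it is below $1-1/M$.

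## 1 Introduction

When the same features are measured under several conditions, the groups of interest are often those that act together under only one of them. Examples include a gene pathway specific to one cell type and a brain network specific to one task. Representing each condition by a graph on the features turns this into a cut problem. We seek a set with a small boundary in a *target* graph and a large boundary in every *reference* graph.

Sristi, Mishne and Jaffe (2022) introduced DiSC for this task. They motivate it by a double objective that minimizes one cut while bounding another from below. Their algorithm replaces the constraint by a projection away from the leading eigenvectors of the reference. With more than two datasets, as in their MNIST experiment, it projects away from all references at once. Their guarantee concerns a pair of stochastic block models. It leaves open what the projection certifies in other graphs, and how far it could be relaxed.

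Two lines of work are relevant. The first develops contrastive spectral methods. These include contrastive PCA (Abid et al., 2017), its extension to several backgrounds (Tu et al., 2021), and contrasting cuts in collections of graphs (Kuo et al., 2015). Yoffe et al. (2024) prove that a filter similar to DiSC converges under a product manifold model with two modalities.

The second line extends Cheeger's inequality (Alon, 1986) to a pair of graphs. The closest result is that of Koutis et al. (2014), who bound the smallest ratio of two cuts by a generalized eigenvalue divided by the conductance of the target. This bound is vacuous if the target is disconnected, even along a cluster that both graphs share. Trevisan (2013) shows that a Cheeger-type approximation of this ratio is Unique-Games-hard. Both papers treat one reference, and neither requires the returned set to have large conductance in it.

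In this paper we show that the multi-dataset problem has a sharp threshold. Our contributions are:

1. A rounding theorem for every leakage below $1$, with constants independent of the number of references, eigenvectors and features (Theorem 1). It yields a worst-case guarantee for DiSC, and an algorithm that finds groups DiSC misses.
2. Unconditional examples showing that both rates in this theorem are optimal (Theorem 2).
3. A conditional lower bound for all polynomial-time algorithms at every leakage above $1$ (Theorem 3).
4. The exact value $\max\{0,1-M(1-\gamma)\}$ to which a planted reference conductance $\gamma$ can be preserved efficiently, with a conditional converse (Theorem 4).

Section 2 formulates the problem. Section 3 treats leakage below the threshold, and Section 4 contains the lower bounds. Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2 Problem formulation

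We consider graphs on a common set $V$ of $p$ features. Each graph is regular, and is given by a symmetric stochastic matrix $P$, with loops allowed. Any weighted graph can be put in this form by scaling it and adding loops, which multiplies all cuts by one constant. We write

$$L=I-P,\qquad \mathrm{cut}(S)=\mathbf 1_S^TL\mathbf 1_S,\qquad \phi(S)=\mathrm{cut}(S)/|S|\in[0,1].$$

A *group* is a set with $1\le|S|\le p/2$. Its conductance $\phi(S)$ is within a factor of two of its ratio cut. The *sweep sets* of a vector $f$ are the groups of the form $\{i:f_i>a\}$ or $\{i:f_i<a\}$. A *clique* on a set $C$ has $P_{ij}=1/|C|$ for all $i,j\in C$.

The subscript $B$ denotes the target, and $m=1,\dots,M$ denotes the references. Let $\Pi_m$ be the orthogonal projection onto the $d_m$ leading eigenvectors of $P_m$. Let $\gamma_m$ be the $(d_m+1)$-st smallest eigenvalue of $L_m$. We assume $\gamma_m>0$, so that $\Pi_m\mathbf 1=\mathbf 1$. The **leakage** of a unit vector $f\perp\mathbf 1$ is

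$$\ell(f)=\sum_{m=1}^M\|\Pi_mf\|^2 .$$

Let $\chi_S$ be the centered and normalized indicator of $S$, and set $\ell(S)=\ell(\chi_S)$. For every group $S$,

$$\chi_S^TL\chi_S\le2\phi(S),\qquad \|\Pi_m\chi_S\|^2=\frac{\|\Pi_m\mathbf 1_S\|^2-|S|^2/p}{|S|-|S|^2/p}\le\frac{\|\Pi_m\mathbf 1_S\|^2}{|S|}.\tag{1}$$

Let $Q$ be the orthogonal projection onto the vectors annihilated by every $\Pi_m$. The leading *differential vector* of DiSC is the leading right singular vector of $P_BQ$. Its *significance* is $\sigma=\|P_BQ\|$. Thus DiSC searches among vectors of leakage zero. Our goal is to find a group for which $\phi_B$ is small and $\min_m\phi_m$ is bounded away from zero.

## 3 Differential groups below the threshold

### 3.1 A differential Cheeger inequality

Fix a unit vector $f\perp\mathbf 1$. Let $\mu$ be a median of its entries, and let $g=f-\mu\mathbf 1$. A median is within one standard deviation of the mean, so $\|g\|^2=1+p\mu^2\le2$. Define

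$$S_t=\{i:g_i>t\}\ \ (t>0),\qquad S_t=\{i:g_i<t\}\ \ (t<0).$$

Every nonempty $S_t$ is a sweep set of $f$, and

$$\int_{\mathbb R}|t|\,|S_t|\,dt=\|g\|^2/2\le1.\tag{2}$$

For a measurable set $J$ of thresholds, let $g_J=\int_J\mathrm{sgn}(t)\mathbf 1_{S_t}\,dt$. Then $g_{\mathbb R}=g$. The $i$-th entry of $g_J$ is $\int_0^{g_i}\mathbf 1_J(t)\,dt$, which is a nondecreasing $1$-Lipschitz function of $g_i$.

The argument has three steps. The two lemmas are proved in Appendix A.

**Step 1:** Thresholds that are bad for the target carry little of $f$. This is the usual Cheeger argument, restricted to $J$.

**Lemma 1.** *If $h\ge0$ and $\mathrm{cut}_B(S_t)\ge h|S_t|$ for all $t\in J$, then $h^2\|g_J\|^2\le2f^TL_Bf$.*

**Step 2:** Thresholds that are bad for a reference are nearly orthogonal to the high frequencies of $f$ in that reference. We replace $I-\Pi_m$ by the continuous filter

$$Z_m=z_m(L_m),\qquad z_m(\lambda)=\min\Big\{1,\frac{2\lambda}{\lambda+\gamma_m}\Big\}.$$

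The function $1-z_m$ takes values in $[0,1]$ and vanishes for $\lambda\ge\gamma_m$. Also $z_m(0)=0$. Hence

$$\|(I-Z_m)f\|\le\|\Pi_mf\|,\qquad Z_m\mathbf 1=0.\tag{3}$$

**Lemma 2.** *Let $\theta>0$. Let $J_1,\dots,J_M$ be disjoint sets of thresholds, with $\mathrm{cut}_m(S_t)\le\theta\gamma_m|S_t|$ for all $t\in J_m$. Then*

$$\sum_{m=1}^M|\langle g_{J_m},Z_mf\rangle|\le40\sqrt\theta .$$

The right side does not depend on $M$. The reason is that, in any graph, the filter lets $S_t$ interact mainly with entries of $f$ whose magnitude is near $|t|/\sqrt\theta$. One bound therefore serves all references.

**Step 3:** We combine the lemmas. Throughout, $c=1/40000$.

**Theorem 1.** *Let $f\perp\mathbf 1$ be a unit vector with $\kappa=1-\ell(f)>0$. Then some sweep set $S$ of $f$ satisfies*

$$\phi_B(S)\le2\sqrt{\frac{f^TL_Bf}{\kappa}}\qquad\text{and}\qquad\phi_m(S)\ge c\,\kappa^2\gamma_m\quad\text{for all }m.$$

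*Proof.* Set $\theta=(\kappa/200)^2$. Put a threshold $t$ in $J_m$ if $m$ is the first index with $\mathrm{cut}_m(S_t)\le\theta\gamma_m|S_t|$. Put it in $J_0$ if there is no such index. For $t\in J_0$, the set $S_t$ is nonempty and meets all the reference bounds.

Let $x_m$ be $g_{J_m}$ minus its mean, and let $F=x_1+\dots+x_M$. Then $f=x_0+F$. Each $x_m$ is a centered nondecreasing function of $g$, so

$$\langle x_m,x_{m'}\rangle=\frac1p\sum_{i<j}\big(x_m(i)-x_m(j)\big)\big(x_{m'}(i)-x_{m'}(j)\big)\ge0.$$

It follows that $\sum_{m\ge1}\|x_m\|^2\le\|F\|^2$. By (3), Lemma 2 and Cauchy–Schwarz,

$$\langle F,f\rangle=\sum_{m\ge1}\langle x_m,(I-Z_m)f\rangle+\sum_{m\ge1}\langle g_{J_m},Z_mf\rangle\le\sqrt{\ell(f)}\,\|F\|+\frac\kappa5.$$

Therefore

$$\|g_{J_0}\|^2\ge\|x_0\|^2=1-2\langle F,f\rangle+\|F\|^2\ge1-\ell(f)-\frac{2\kappa}5\ge\frac\kappa2.$$

In particular, $J_0$ is nonempty. Lemma 1 with $h=\min_{t\in J_0}\phi_B(S_t)$ gives $h^2\le4f^TL_Bf/\kappa$. ∎

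### 3.2 A spectral approach that tolerates leakage

Theorem 1 suggests penalizing leakage instead of forbidding it. This amounts to contrastive PCA with $\sum_m\Pi_m$ as the background, followed by a sweep.

> **Algorithm 1**
>
> **Input:** the graphs, the numbers $d_m$, and parameters $\epsilon,\kappa>0$.
>
> 1. Compute an eigenvector $f$ for the smallest eigenvalue of $\sum_m\Pi_m+\frac{\kappa}{4\epsilon}L_B$ on $\mathbf 1^\perp$.
> 2. Keep the sweep sets of $f$ with $\phi_m\ge c\kappa^2\gamma_m/4$ for all $m$.
> 3. Return the one with the smallest $\phi_B$.

**Corollary 1.**

*(a) If $P_B$ is positive semidefinite and $\sigma>0$, the leading differential vector of DiSC has a sweep set with $\phi_B\le2\sqrt{1-\sigma^2}$ and $\phi_m\ge c\gamma_m$ for all $m$.*

*(b) If some group $S^*$ has $\phi_B(S^*)\le\epsilon$ and $\ell(S^*)\le1-\kappa$, Algorithm 1 returns a group with $\phi_B\le4\sqrt{\epsilon/\kappa}$ and $\phi_m\ge c\kappa^2\gamma_m/4$ for all $m$.*

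*Proof.* (a) The differential vector $v$ lies in the range of $Q$, so $v\perp\mathbf 1$ and $\ell(v)=0$. Moreover, $v^TP_Bv\ge\|P_Bv\|^2=\sigma^2$. Apply Theorem 1.

(b) Testing with $\chi_{S^*}$ and using (1), the smallest eigenvalue is at most $1-\kappa/2$. Hence $1-\ell(f)\ge\frac\kappa2+\frac{\kappa}{4\epsilon}f^TL_Bf$. Apply Theorem 1. ∎

This extends the reach of DiSC, as a small block model shows. Take blocks $C,D$ of size $l$ and a block $S$ of size $s\le l$. The target has cliques on $C$, $D$ and $S$. The first reference has cliques on $C\cup S$ and $D$, and the second has cliques on $C$ and $D\cup S$. With $d_1=d_2=2$, direct computation gives $\phi_B(S)=0$ and $\ell(S)=s/(l+s)$. The leakage can be arbitrarily small, and Corollary 1(b) applies. However, the two reference eigenspaces together span the range of $P_B$, so DiSC reports $\sigma=0$.

## 4 Lower bounds

### 4.1 Toy problems

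Two examples show that neither rate in Theorem 1 can be improved.

**Theorem 2.**

*(a) Let $M\ge2$ and $r\ge2$ be integers. There are graphs with $d_m=2$ and $\gamma_m=1$, and a unit vector $f\perp\mathbf 1$, such that*

$$L_Bf=0,\qquad\|\Pi_mf\|^2\le\frac{1.01}M,\qquad\ell(f)\le1-\frac1{3r},$$

*and every group $S$ satisfies*

$$\min_m\phi_m(S)\le2\phi_B(S)+3/r^2.$$

*(b) Let $\kappa,\eta\in(0,1]$ and $n\ge3$. There are graphs with $M=1$ and $\gamma_1=1$, and a unit vector $f\perp\mathbf 1$ with $\ell(f)=1-\kappa$ and $f^TL_Bf=\kappa\sin^2(\pi/n)$. Every group with $\phi_1(S)\ge\eta$ satisfies*

$$\phi_B(S)\ge\frac1{2\pi}\sqrt{f^TL_Bf/\kappa}.$$

In (a) we have $3/r^2\le27(1-\ell(f))^2$, so the factor $\kappa^2$ is necessary. Letting $r\to\infty$ shows that no positive guarantee holds for all vectors of leakage at most $1$. Both parts constrain all groups, so no other rounding method does better.

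*Proof.* (a) Take blocks $C_1,\dots,C_M$ with $|C_j|=r^{2j}$, and a block $C_0$ with $|C_0|\ge r^{2M+2}$. The target has a clique on each block. Reference $m$ has cliques on $A_m=C_1\cup\dots\cup C_m$ and on its complement. Let $f$ be the centered and normalized version of

$$\sum_{j=1}^M(-r)^{-j}\mathbf 1_{C_j}.$$

Then $L_Bf=0$. As $|C_0|\to\infty$,

$$\|\Pi_mf\|^2=\langle f,\chi_{A_m}\rangle^2\longrightarrow\frac{\big(\sum_{j=1}^m(-r)^j\big)^2}{M|A_m|}.$$

The limit is $1/M$ for $m=1$. For $m\ge2$ it is at most

$$\frac1M\Big(1-\frac1r+\frac1{r^2}\Big)^2\le\frac1M\Big(1-\frac7{8r}\Big).$$

The limits sum to at most $1-7/(16r)$. Both bounds on the projections therefore hold for large $|C_0|$.

Now fix a group $S$. Let $S'$ be the union of the blocks that have more than half of their elements in $S$. Then $|S\triangle S'|\le2\,\mathrm{cut}_B(S)$. If $S'$ is empty, set $T=\emptyset$. Otherwise let $C_j$ be the largest block in $S'$, and set $T=A_j$ if $j\ge1$ and $T=V$ if $j=0$. In these two cases,

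$$|T\triangle S'|\le\frac{|C_j|}{r^2-1}\le\frac{2|S|}{r^2-1}\le\frac{3|S|}{r^2}.$$

In all cases $T$ has zero cut in some reference $m$. Moving one vertex changes a cut by at most $1$. Thus

$$\mathrm{cut}_m(S)\le|S\triangle T|\le2\,\mathrm{cut}_B(S)+3|S|/r^2.$$

(b) Take a block $C$ of size $n$ and blocks $D,D'$ of size $N\ge2n/\eta$. The target has cliques on $D$ and $D'$. On $C$ it is a cycle with edge weights $1/4$ and loops of weight $1/2$. The reference has a clique on $C$, and all its other vertices are isolated. We take $\Pi_1=P_1$.

Let $u$ be a unit eigenvector of $L_B$, supported on $C$, with eigenvalue $\sin^2(\pi/n)$. The vector

$$f=\sqrt\kappa\,u+\sqrt{\frac{1-\kappa}{2N}}\,(\mathbf 1_D-\mathbf 1_{D'})$$

has the stated leakage and energy.

If $\phi_1(S)\ge\eta$, then $S$ splits $C$ and $|S|\le n/\eta\le N/2$. With $k=|S\setminus C|$, we get $\mathrm{cut}_B(S)\ge(1+k)/2$ and $|S|\le n+k$. Hence $\phi_B(S)\ge1/(2n)\ge\sin(\pi/n)/(2\pi)$. ∎

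For $\kappa=1$, the vector in (b) is a leading differential vector of DiSC, with $\sigma=\cos^2(\pi/n)$. Thus the square root in Corollary 1(a) is also necessary.

### 4.2 Hardness above the threshold

In Theorem 2(a), a good vector exists but a good group does not. We now show that above the threshold a good group cannot be found efficiently even when it exists. We use the following hypothesis of Raghavendra and Steurer (2010); see also Raghavendra et al. (2010).

**Small-Set Expansion Hypothesis (SSEH).** *For every $\zeta>0$ there is $\delta>0$ for which it is NP-hard, under many-one reductions, to distinguish two cases for a regular graph on $n$ vertices:*

- *Yes: some set of $\delta n$ vertices has $\phi\le\zeta$.*
- *No: every set of $\delta n$ vertices has $\phi\ge1-\zeta$.*

We may assume that $\delta n$ is an integer and at least $2$. A random set of this size has $\mathbb E[1-\phi]\ge\delta/2$, so we may also assume $\delta\le2\zeta$.

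The reduction plants $M$ sets of equal size in $M$ graphs of very different sizes. Any differential group must draw comparable numbers of vertices from two of these graphs. It then exposes a small non-expanding set in the larger one. The two lemmas below are proved in Appendix B.

**Step 1:** We construct the target. Fix $M\ge2$ and $\eta\in(0,1/2)$, and let $\xi=\eta/(3M)$. For $j=1,\dots,M$, define in turn

$$K_j=\frac1\xi\Big(1+\sum_{i<j}\frac1{\delta_i}\Big),\qquad\zeta_j=\frac{\xi}{5K_j},$$

where $\delta_j\le2\zeta_j\le\xi$ is given by SSEH for $\zeta_j$. All of these are constants.

Given a Boolean formula, apply the $M$ reductions to obtain graphs $H_j$ on $n_j$ vertices. They are all yes instances if the formula is satisfiable, and all no instances otherwise. Let $s=\prod_j\delta_jn_j$. Replace each vertex of $H_j$ by $k_j=s/(\delta_jn_j)$ copies, dividing the edge weights by $k_j$. This gives a graph on a set $V_j$ of size $s/\delta_j$. The target is the disjoint union of these $M$ graphs.

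Write $w(X,Y)=\mathbf 1_X^TP_B\mathbf 1_Y$, and call $D$ *dense* if $w(D,D)\ge\xi|D|$. A *witness* is a dense set $D\subseteq V_j$, for some $j$, with $\xi s\le|D|\le K_js$.

**Lemma 3.** *If the formula is unsatisfiable, there is no witness.*

**Step 2:** We construct the references. The hypothesis does not control very small sets, so we allow sets $D_j\subseteq V_j$ with $|D_j|<\xi s$ to be put aside. Reference $m$ has a clique on

$$A_m=\bigcup_{j\ne m}(V_j\setminus D_j),$$

and all its other vertices are isolated. The matrix $P_m$ is a projection. We take $\Pi_m=P_m$, so that $\gamma_m=1$.

**Lemma 4.** *If the formula is satisfiable, then for every such choice of the $D_j$ there is a group $S^*$ with*

$$|S^*|\le\eta p,\qquad\phi_B(S^*)\le\eta,\qquad\ell(S^*)\le1+\eta,\qquad\min_m\phi_m(S^*)\ge1-\frac1M-\eta.\tag{4}$$

**Step 3:** We turn differential groups into a witness. The iteration resembles the classical reduction from balanced separators to sparsest cut (Leighton and Rao, 1999).

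**Theorem 3.** *Assume SSEH and $\mathrm{NP}\ne\mathrm{RP}$. Fix $M\ge2$ and $\eta\in(0,1/2)$. Consider inputs with $\gamma_1=\dots=\gamma_M=1$ that contain a group satisfying (4). No randomized polynomial-time algorithm returns, with probability at least $1/2$ on every such input, a group $S$ with*

$$\min_m\phi_m(S)\ge\phi_B(S)+\eta.\tag{5}$$

By contrast, suppose that the planted leakage is at most $1-\kappa$ for a fixed $\kappa>0$. Then Algorithm 1 achieves (5) with margin $c\kappa^2/8$ whenever $\phi_B(S^*)$ is small enough in terms of $\kappa$.

*Proof.* Suppose such an algorithm exists. We maintain dense sets $D_j\subseteq V_j$ with $|D_j|<\xi s$, all initially empty. In each round we build the references and run the algorithm $p$ times, within its time bound. If no output satisfies (5), we reject the formula.

Otherwise, let $S$ satisfy (5). Put

$$T_j=(S\cap V_j)\setminus D_j,\qquad\mathcal J=\{j:w(T_j,T_j\cup D_j)\ge\xi|T_j|\}.$$

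Every edge from $T_j$ to $V_j\setminus(T_j\cup D_j)$ leaves $S$. Therefore

$$\mathrm{cut}_B(S)\ge\sum_{j\notin\mathcal J}|T_j|-\xi|S|,\qquad\mathrm{cut}_m(S)\le|S\cap A_m|=\sum_{j\ne m}|T_j|.$$

Together with (5), this gives, for every $m$,

$$\sum_{j\in\mathcal J\setminus\{m\}}|T_j|\ge(\eta-\xi)|S|\ge M\xi|S|.$$

So for every $m$, some $j\in\mathcal J$ other than $m$ has $|T_j|\ge\xi|S|$. There are thus two such indices, say $i<j$. It follows that

$$0<|T_j|\le|S|\le\frac{|V_i|}{\xi}=\frac{s}{\xi\delta_i}.$$

The set $D_j\cup T_j$ is dense, because

$$w(D_j\cup T_j,D_j\cup T_j)\ge w(D_j,D_j)+w(T_j,T_j\cup D_j).$$

Its size is at most $\xi s+s/(\xi\delta_i)\le K_js$. If its size is at least $\xi s$, it is a witness and we accept. Otherwise we replace $D_j$ by this strictly larger set and begin a new round.

There are at most $p$ rounds. By Lemma 3, we never accept an unsatisfiable formula. By Lemma 4, we accept a satisfiable formula with probability at least $1-p2^{-p}\ge1/2$. Hence $\mathrm{NP}=\mathrm{RP}$, a contradiction. ∎

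### 4.3 A graph cut perspective

We return to the double objective, now with one constraint for each reference. The input is promised to contain a group with

$$\phi_B(S^*)\le\epsilon,\qquad\phi_m(S^*)\ge\gamma\quad\text{for all }m.\tag{6}$$

A set of conductance $\gamma$ in the *average* of the references has conductance at least

$$\gamma^*=\max\{0,\,1-M(1-\gamma)\}$$

in each of them. Under our assumptions, no efficient method improves on this crude bound.

**Theorem 4.** *Fix $M\ge2$ and $\gamma\in(0,1)$, and consider inputs satisfying (6) for a given $\epsilon>0$.*

*(a) For each fixed $0<\tau<\gamma^*$, a randomized polynomial-time algorithm finds a group with $\min_m\phi_m\ge\gamma^*-\tau$ and $\phi_B\le C_{M,\tau}\sqrt\epsilon$.*

*(b) Assume SSEH and $\mathrm{NP}\ne\mathrm{RP}$. For all fixed $0<\tau<\gamma-\gamma^*$ and $\epsilon>0$, no randomized polynomial-time algorithm finds a group with $\min_m\phi_m\ge\gamma^*+\tau$ and $\phi_B\le\tau/4$.*

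For three datasets, for example, the transition occurs at $\gamma=1/2$.

*Proof.* Part (a) is proved in Appendix C. For (b), let $\alpha=\gamma^*+\tau/2$ and $\eta=\min\{\epsilon,\tau/(2M)\}$. Take an input to Theorem 3, and replace each $P_m$ by $(1-\alpha)P_m+\alpha\mathbf 1\mathbf 1^T/p$. The new conductances are

$$\phi'_m(S)=(1-\alpha)\phi_m(S)+\alpha(1-|S|/p).$$

By (4) and the inequality $1-\gamma^*\le M(1-\gamma)$,

$$\phi'_m(S^*)\ge1-\frac{1-\alpha}M-\eta\ge\gamma.$$

So the new input satisfies (6). A group with $\min_m\phi'_m\ge\gamma^*+\tau$ and $\phi_B\le\tau/4$ has $\min_m\phi_m\ge\tau/2\ge\phi_B+\eta$. Finding one would contradict Theorem 3. ∎

## 5 Discussion and future work

We showed that the orthogonality required by DiSC can be relaxed to any total leakage below $1$. Spectral certificates fail at that point, and under the stated complexity assumptions every efficient algorithm fails beyond it.

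The results have several limitations. They are worst-case statements about conductance, so they neither imply nor contradict the block model rates of Sristi et al. For irregular graphs, the regularization in Section 2 differs from the random-walk normalization used by DiSC. The constant $c$ is not optimized.

The hard instances use large $d_m$, and bounded $d_m$ may allow efficient algorithms above the threshold. Finally, we round one vector to one group. It remains open whether $k$ differential vectors yield $\Omega(k)$ disjoint groups with no loss in $M$.

## A Proof of Lemmas 1 and 2

### A.1 Preliminaries

For any graph and any vector $x$, Cauchy–Schwarz gives

$$\sum_{i<j}P_{ij}\big|x_i|x_i|-x_j|x_j|\big|\le\sum_{i<j}P_{ij}|x_i-x_j|(|x_i|+|x_j|)\le\sqrt{2x^TLx}\,\|x\|.\tag{7}$$

### A.2 Proof of Lemma 1

Let $\Phi(t)=\int_0^t\mathbf 1_J$ and $x=g_J$, so that $x_i=\Phi(g_i)$. We have

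$$x_i|x_i|=\int_0^{g_i}2|\Phi(t)|\mathbf 1_J(t)\,dt.$$

Up to a null set, $S_t$ separates $i$ from $j$ exactly when $t$ lies between $g_i$ and $g_j$. Consequently,

$$h\|x\|^2=h\int_J2|\Phi(t)||S_t|\,dt\le\int_J2|\Phi(t)|\,\mathrm{cut}_B(S_t)\,dt=\sum_{i<j}(P_B)_{ij}\big|x_i|x_i|-x_j|x_j|\big|.$$

Since $\Phi$ is $1$-Lipschitz, $x^TL_Bx\le f^TL_Bf$. The claim follows from (7). ∎

### A.3 Proof of Lemma 2

We use two known devices. Expanding a function of an operator in cosines is standard in spectral multiplier estimates (Cheeger et al., 1982). Treating nearby magnitudes by an $\ell_2$ bound and distant ones by a row-sum bound follows Bilu and Linial (2006).

**The filter.** Define

$$H_m=\gamma_m(\gamma_mI+L_m)^{-1}=\frac{\gamma_m}{1+\gamma_m}\sum_{n\ge0}\Big(\frac{P_m}{1+\gamma_m}\Big)^n,\qquad Y_m=I-H_m.$$

The matrix $H_m$ is symmetric and stochastic. The spectrum of $Y_m$ lies in $[0,1]$, and $Y_m\preceq L_m/\gamma_m$. Furthermore, $Z_m=Y_m\psi(Y_m)$ with $\psi(y)=1/\max\{y,1/2\}$.

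Expand $\psi(y)=\sum_{k\ge0}a_k\cos(\pi ky)$ on $[0,1]$. Then $a_0=1+\ln2$. For $k\ge1$, integration by parts and the second mean value theorem give

$$|a_k|=\frac2{\pi k}\Big|\int_{1/2}^1y^{-2}\sin(\pi ky)\,dy\Big|\le\frac{16}{\pi^2k^2}.$$

In particular, the series converges uniformly to $\psi$.

**One term of the expansion.** Fix $k\ge0$, and let $R=e^{\pi k}$. For $t\in J_m$, put

$$u_t=Y_m\mathbf 1_{S_t},\qquad v_{t,k}=\cos(\pi kY_m)u_t.$$

The entries of $u_t$ lie in $[0,1]$ on $S_t$ and in $[-1,0]$ elsewhere, and they sum to zero. Hence

$$\|u_t\|_\infty\le1,\qquad\|u_t\|_2^2\le\|u_t\|_1=2\,\mathbf 1_{S_t}^TY_m\mathbf 1_{S_t}\le2\theta|S_t|.$$

The matrix $\cos(\pi kY_m)=(-1)^k\cos(\pi kH_m)$ has norm at most $1$ on $\ell_2$. By its power series, it has norm at most $R$ on $\ell_1$ and on $\ell_\infty$. Thus

$$\|v_{t,k}\|_\infty\le R,\qquad\|v_{t,k}\|_1\le2R\theta|S_t|,\qquad\|v_{t,k}\|_2^2\le2\theta|S_t|.$$

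Call the entry $f_i$ *large* if $|f_i|>R|t|/\sqrt\theta$, *small* if $|f_i|\le|t|/(R\sqrt\theta)$, and *medium* otherwise. Let $N(t)$ be the Euclidean norm of the medium entries. Applying the three norm bounds to these three classes gives

$$|\langle v_{t,k},f\rangle|\le R\sum_{i\text{ large}}|f_i|+2\sqrt\theta\,|t||S_t|+\sqrt{2\theta|S_t|}\,N(t).\tag{8}$$

The right side does not depend on $m$. We integrate its three terms over all $t\in\mathbb R$.

- The entry $f_i$ is large on an interval of length $2\sqrt\theta|f_i|/R$. The first term therefore integrates to $2\sqrt\theta$.
- By (2), the second term integrates to at most $2\sqrt\theta$.
- A nonzero entry is medium on a set of thresholds over which $\int dt/|t|=4\ln R$. Hence $\int N(t)^2\,dt/|t|=4\pi k$. By Cauchy–Schwarz and (2), the third term integrates to at most $\sqrt{8\pi k\theta}$.

**Summation.** For $t\in J_m$ we have $\langle\mathbf 1_{S_t},Z_mf\rangle=\sum_ka_k\langle v_{t,k},f\rangle$. Since the sets $J_m$ are disjoint,

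$$\sum_m|\langle g_{J_m},Z_mf\rangle|\le\sum_m\int_{J_m}|\langle\mathbf 1_{S_t},Z_mf\rangle|\,dt\le\sqrt\theta\sum_{k\ge0}|a_k|\big(4+\sqrt{8\pi k}\big).$$

Using $\sum_{k\ge1}k^{-3/2}<2.62$, the last sum is at most

$$4(1+\ln2)+\frac{16}{\pi^2}\Big(\frac{4\pi^2}6+2.62\sqrt{8\pi}\Big)<40.\qquad∎$$

## B Proof of Lemmas 3 and 4

### B.1 Proof of Lemma 3

Raghavendra et al. (2010) give a similar passage from one set size to a range of sizes. We include the short argument needed here.

Fix $j$, let $P$ be the matrix of $H_j$, and let $s_0=\delta_jn_j\ge2$. In the no case, every set $T$ of size $s_0$ has $\mathbf 1_T^TP\mathbf 1_T\le\zeta_js_0$. By monotonicity, the same holds for smaller sets. If $|T|>s_0$, a random $s_0$-subset of $T$ retains each entry of this quadratic form with probability at least $s_0^2/(2|T|^2)$. Hence every $T$ satisfies

$$\mathbf 1_T^TP\mathbf 1_T\le\zeta_j\big(s_0+2|T|^2/s_0\big).$$

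Now let $D\subseteq V_j$ have size $\beta s$. Let $x_i$ be the fraction of the copies of vertex $i$ that lie in $D$. Then $\sum_ix_i=\beta s_0$ and $w(D,D)=k_jx^TPx$.

Form a random set $T$ by including each $i$ independently with probability $x_i$. We have $\mathbb E[\mathbf 1_T^TP\mathbf 1_T]\ge x^TPx$ and $\mathbb E|T|^2\le\beta^2s_0^2+\beta s_0$. It follows that

$$\frac{w(D,D)}{|D|}\le\zeta_j\Big(\frac1\beta+1+2\beta\Big).$$

For $\xi\le\beta\le K_j$, the right side is at most $4K_j\zeta_j<\xi$, because $K_j\ge1/\xi$. So $D$ is not dense. ∎

### B.2 Proof of Lemma 4

Each $V_j$ contains a set of size $s$ with $\phi_B\le\zeta_j\le\xi$. Let $S^*$ be the union of these sets. Then $\phi_B(S^*)\le\xi$ and $|S^*|=Ms\le\xi p$. We also have

$$|S^*\setminus A_m|\le s+(M-1)\xi s,\qquad|S^*\cap A_m|\le(M-1)s,\qquad|A_m|\ge\frac{(M-1)s}{2\xi}.$$

Therefore

$$\|P_m\mathbf 1_{S^*}\|^2=|S^*\setminus A_m|+\frac{|S^*\cap A_m|^2}{|A_m|}\le\Big(\frac1M+3\xi\Big)|S^*|.$$

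Since $P_m=\Pi_m$ is a projection, $\phi_m(S^*)\ge1-1/M-3\xi$. By (1), $\ell(S^*)\le1+3M\xi=1+\eta$. ∎

## C Proof of Theorem 4(a)

We round a semidefinite program with nonnegative inner products. The Gaussian step is in the spirit of orthogonal separators (Chlamtac et al., 2006). As usual, we suppress the arbitrarily small numerical error in solving the program.

Let a bar denote the average over the references. Find a positive semidefinite matrix $X$ with nonnegative entries such that

$$\mathrm{tr}\,X=1,\qquad\mathrm{tr}(L_BX)\le\epsilon,\qquad\mathrm{tr}(\bar LX)\ge\gamma.$$

The matrix $\mathbf 1_{S^*}\mathbf 1_{S^*}^T/|S^*|$ is feasible. Write $X_{ij}=r_ir_j\rho_{ij}$, where $r_i\ge0$ and $\rho_{ij}=\langle e_i,e_j\rangle\in[0,1]$ for unit vectors $e_i$.

Set $\xi=\tau/(4M)$ and $b=\sqrt{\ln(1/\xi)}\ge1$. For a standard Gaussian vector $z$, define

$$y_i=r_i\exp\big(b\langle z,e_i\rangle-b^2\big).$$

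Then $\mathbb E\|y\|^2=1$, and Jensen's inequality gives $\mathbb E\|y\|^4\le\xi^{-4}$. Moreover,

$$\mathbb E(y_i-y_j)^2=(r_i-r_j)^2+2r_ir_j\big(1-e^{-b^2(1-\rho_{ij})}\big).$$

For $x\in[0,1]$ we have $(1-\xi)x\le1-e^{-b^2x}\le b^2x$. Hence

$$\mathbb E[y^T\bar Ly]\ge\gamma-\xi,\qquad\mathbb E[y^TL_By]\le b^2\epsilon.$$

Let $T_t=\{i:y_i^2>t\}$, and consider

$$W=\int_0^\infty\Big(\overline{\mathrm{cut}}(T_t)-(\gamma-3\xi)|T_t|-\frac{\xi}{b\sqrt{2\epsilon}}\,\mathrm{cut}_B(T_t)\Big)\,dt.$$

Because $y\ge0$, we have $|y_i^2-y_j^2|\ge(y_i-y_j)^2$. The first term therefore integrates to at least $y^T\bar Ly$. Next, $\int_0^\infty|T_t|\,dt=\|y\|^2$. Finally, (7) and Cauchy–Schwarz give $\mathbb E\int_0^\infty\mathrm{cut}_B(T_t)\,dt\le b\sqrt{2\epsilon}$. Thus $\mathbb EW\ge\xi$.

Since $\gamma>3\xi$, we also have $W\le\|y\|^2$. Cauchy–Schwarz now gives $\Pr(W>0)\ge\xi^6$.

When $W>0$, the integrand is positive for some $T_t$, which is neither empty nor all of $V$. Let $S$ be the smaller of this set and its complement. Using $\overline{\mathrm{cut}}(S)\le|S|$, we obtain

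$$\bar\phi(S)\ge\gamma-3\xi,\qquad\phi_B(S)\le\frac{b\sqrt{2\epsilon}}{\xi}.$$

Every conductance is at most $1$, so

$$\phi_m(S)\ge M\bar\phi(S)-(M-1)\ge\gamma^*-\tau\qquad\text{for all }m.$$

Repeating the rounding $O(\xi^{-6})$ times finds such a group with probability at least $1/2$. ∎
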